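# A Short Proof of Integrality for Single-Machine Scheduling of Unit-Time Jobs Under the Dominance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verma and Dessouky studied the scheduling of unit-time jobs with rational due dates on one machine, with total weighted earliness and tardiness as the objective. They proved that the nested extreme points of a time-indexed LP-relaxation are integral. Under their *Dominance Condition*, which says that one ordering of the jobs sorts both kinds of penalty, they deduced that the relaxation has an integral optimum and that the problem is solvable in polynomial time. We obtain these results from two short inductions. A fractional solution is written as a deck of cards sorted by time, the cards of each job are gathered together, and the deck is dealt into schedules. Neither total unimodularity nor a perturbation of the penalties is used.

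**Keywords:** Single-machine scheduling, earliness and tardiness, unit-time jobs, LP rounding.

## 1 Introduction

In just-in-time scheduling, a job is charged for finishing on either side of its due date. When all jobs have unit length and the due dates are integers, it is enough to assign jobs to time slots. Fractional due dates make the candidate slots overlap, so the slots have to be chosen as well. Garey et al. (1988) solve the case in which all penalties are equal. Verma and Dessouky (1998) solve a much wider class by linear programming, and their theorem is the subject of this paper.

Several later papers treat related problems with equal processing times. Hassin and Shani (2005) consider earliness and tardiness models, including ones in which a job may be left unexecuted at a penalty. The closest work in method is that of Diepen et al. (2005), who rewrite fractional optima of a time-indexed relaxation as integral ones for special cases of weighted tardiness with release dates. Brucker and Kravchenko (2008) round a similar relaxation for parallel machines with time windows. Dürr and Hurand (2011) simplify that approach by finding the slots first and assigning the jobs afterwards.

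Let $N=\{1,\dots,n\}$ be the set of jobs. Job $i$ has a due date $d_i$, an earliness penalty $\alpha_i$ and a tardiness penalty $\beta_i$, all nonnegative rationals. Completing it at time $t$ costs

$$c_i(t)=\alpha_i\max(0,d_i-t)+\beta_i\max(0,t-d_i).$$

A *schedule* is a vector of real completion times $C_i\ge1$ with $|C_i-C_k|\ge1$ whenever $i\ne k$.

**Problem 1.1** Find a schedule of minimum cost $\sum_{i\in N}c_i(C_i)$.

**Definition 1.1** The *dominance condition* holds if, after renumbering the jobs, $\alpha_1\le\dots\le\alpha_n$ and $\beta_1\le\dots\le\beta_n$. It is *strict* if all these inequalities are strict.

We prove the three main results of Verma and Dessouky for their own formulation and under their own hypotheses. In their manuscript of January 2000 these are Theorem 3.3, Corollary 3.4 and Corollary 3.5. They appear below as Theorem 3.1, Theorem 3.2 and Corollary 3.3.

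Once the formulation is in place, the original proof passes through nine lemmas and two propositions. It shows that optimal solutions are nested under strict dominance, and it transforms the columns in the support of a nested extreme point into an interval matrix. Ties between penalties are removed by a perturbation whose size must be estimated. Our proof uses two elementary lemmas instead, and it treats ties directly.

The formulation, the two moves in the proof of Proposition 2.1, and the idea of exchanging two jobs in favor of the one with larger penalties are due to Verma and Dessouky. Distributing sorted intervals cyclically is the standard way of sharing equal-length jobs among machines [see Dürr and Hurand (2011)]. Our final algorithm follows the slots-then-jobs pattern of the rounding papers above. What we add is the gathering step of Lemma 3.2, together with the observation that it makes cyclic distribution give every schedule exactly one copy of every job.

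## 2 Problem Formulation

We recall the formulation of Verma and Dessouky and, for completeness, prove that it is valid. For $i\in N$ put

$$W_i=[\max\{1,d_i-2(n-1)\},\ d_i+2n-1].$$

Let $K_i=(d_i+\mathbb Z)\cap W_i$ if $d_i\ge1$, and let $K_i=\emptyset$ otherwise. With $K_0=\{1,\dots,n\}$, define

$$J=\bigcup_{i=0}^nK_i,\qquad S_i=J\cap W_i,\qquad H_j=J\cap(j-1,j].$$

The set $J$ has $O(n^2)$ elements.

**Proposition 2.1** *Problem 1.1 has an optimal schedule with $C_i\in S_i$ for all $i$.*

**Proof:** Choose a schedule that lexicographically minimizes the triple

$$\Big(\sum_i c_i(C_i),\ \sum_i|C_i-d_i|,\ \sum_iC_i\Big).$$

One exists because the schedules form a finite union of polyhedra, on each of which all three functions are affine and nonnegative.

Suppose that $C_i\notin W_i$. If $C_i$ is to the left of $W_i$, consider the $n$ times $d_i-2h$ for $h=0,\dots,n-1$. If it is to the right, consider instead the $n$ times $\max\{1,d_i\}+2h$. In both cases these times are at least 1, lie between $d_i$ and $C_i$, and differ from $C_i$. Each of the other $n-1$ completion times is at distance less than 1 from at most one of them, so job $i$ can be moved to one of them. The move lowers the second function without raising the first, a contradiction.

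Now take the maximal block of jobs processed without idle time that contains job $i$. Suppose that the block starts after time 0 and that none of its jobs finishes at its due date. It can then be shifted slightly in either direction. The triple is an affine, nonconstant function of the shift, so one direction lowers it lexicographically, again a contradiction. Hence either the block starts at time 0 and $C_i\in K_0$, or it contains a job $k$ with $C_k=d_k$ and $C_i\in K_k$. ■

In the following integer program, $x_{i,j}=1$ means that job $i$ finishes at time $j$. We read $x_{i,j}$ as 0 when $j\notin S_i$.

**Problem 2.1** Minimize $z(\boldsymbol x)=\sum_{i\in N}\sum_{j\in S_i}c_i(j)x_{i,j}$ subject to

$$\sum_{j\in S_i}x_{i,j}=1\quad(i\in N),\tag{2.1}$$

$$\sum_{i\in N}\sum_{j'\in H_j}x_{i,j'}\le1\quad(j\in J),\tag{2.2}$$

$$x_{i,j}\in\{0,1\}\quad(i\in N,\ j\in S_i).\tag{2.3}$$

The solutions of (2.1)–(2.3) are exactly the incidence vectors of the schedules with $C_i\in S_i$ for all $i$. The *LP-relaxation* replaces (2.3) by $x_{i,j}\ge0$. From now on, feasible and optimal *solutions* are those of the relaxation. The feasible solutions form a nonempty rational polytope, so the *extremal* ones, its vertices, are rational.

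## 3 Integrality Under Dominance

We first describe when a fractional solution can be dealt into schedules. We then show that, under dominance, this situation can always be reached at no extra cost.

**Definition 3.1** Let $q$ be a positive integer. A *card* $(i,t)$ has a *label* $i\in N$, a *time* $t$ and cost $c_i(t)$. A *deck* is a sequence of cards in nondecreasing order of time, in which every label that occurs does so exactly $q$ times. Its cost is the total cost of its cards. For $r=1,\dots,q$, its $r$th *hand* consists of the cards in positions $r,r+q,r+2q,\dots$.

**Definition 3.2** A deck is *reducible* if it is empty, or if the $q$ cards of some job are consecutive and deleting them leaves a reducible deck.

Given a rational feasible solution $\boldsymbol x$, fix $q$ so that $q\boldsymbol x$ is integral. Take $qx_{i,j}$ copies of each card $(i,j)$ and sort them by time, breaking ties in any way. By (2.1) the result is a deck of $nq$ cards, which we call a *deck of* $\boldsymbol x$. Its cost is $qz(\boldsymbol x)$. To *relabel* a deck is to permute the labels among the positions while the times stay in place.

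**Lemma 3.1 (Dealing)** *Let $\boldsymbol x$ be a rational feasible solution.*

*(i) If a relabeling of a deck of $\boldsymbol x$ is reducible, then each of its hands is a schedule.*

*(ii) If $\boldsymbol x$ is extremal and some deck of $\boldsymbol x$ is reducible, then $\boldsymbol x$ is integral.*

**Proof:** Any $q$ consecutive cards go to $q$ different hands. Deleting them changes every other position by 0 or $q$, so the remaining cards stay in their hands. By induction, each hand of a reducible deck holds exactly one card of each job.

Let $t_1\le\dots\le t_{nq}$ be the times, all of which are at least 1. By (2.2), at most $q$ cards have times in any one set $H_j$. Therefore $t_{p+q}\ge t_p+1$, since otherwise the $q+1$ cards in positions $p,\dots,p+q$ would all have times in $H_{t_{p+q}}$. This proves (i).

In (ii), the hands are schedules made of cards $(i,j)$ with $j\in S_i$, so their incidence vectors are feasible. Their average is $\boldsymbol x$. Being extremal, $\boldsymbol x$ equals each of them. ■

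**Lemma 3.2 (Gathering)** *Under the dominance condition, every deck $D$ has a reducible relabeling $D'$ that costs no more than $D$. Under strict dominance, moreover, either $D'$ costs less than $D$ or the two decks have the same multiset of cards.*

**Proof:** We use induction on the number of jobs in $D$, the empty deck being trivial. Number the jobs as in Definition 1.1, and let $k$ be the largest label in $D$. Cut $D$ into a left part with times at most $d_k$ and a right part with times greater than $d_k$. Move the labels $k$ toward the cut by the following swaps of adjacent labels, in which $i\ne k$ and $s\le t$. The bounds hold because the slopes of $c_i$ are $-\alpha_i$ and $\beta_i$.

- In the left part, replace $(k,s),(i,t)$ by $(i,s),(k,t)$. The cost changes by
$$c_i(s)-c_i(t)-\alpha_k(t-s)\le(\alpha_i-\alpha_k)(t-s)\le0.$$
- In the right part, replace $(i,s),(k,t)$ by $(k,s),(i,t)$. The cost changes by
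$$c_i(t)-c_i(s)-\beta_k(t-s)\le(\beta_i-\beta_k)(t-s)\le0.$$

Each swap brings a label $k$ one position nearer to the cut, so the process stops. The labels $k$ then occupy the end of the left part and the start of the right part, that is, $q$ consecutive positions. Leave them there, and relabel the deck formed by the other cards by induction. The result is reducible.

A swap with $s=t$ leaves the multiset of cards unchanged. Under strict dominance, a swap with $s<t$ lowers the cost. This gives the second statement. ■

**Example 3.1** Take $n=2$, $d_1=1.5$, $d_2=2$ and the solution $x_{2,1}=x_{1,1.5}=x_{2,2}=x_{1,2.5}=1/2$ considered by Verma and Dessouky. Let $\alpha_i=\beta_i=i$ and $q=2$. The deck

$$(2,1),\ (1,1.5),\ (2,2),\ (1,2.5)$$

costs 3 and is not reducible. One swap gives the reducible deck

$$(1,1),\ (2,1.5),\ (2,2),\ (1,2.5),$$

which costs 2.5. Its hands are the schedules $(C_1,C_2)=(1,2)$ and $(C_1,C_2)=(2.5,1.5)$.

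The first of the three results concerns the following notion of Verma and Dessouky. It makes no assumption on the penalties.

**Definition 3.3** For a feasible solution $\boldsymbol x$ and distinct jobs $i$ and $k$, write $i\prec k$ if $x_{k,j_1}$, $x_{i,j_2}$ and $x_{k,j_3}$ are positive for some $j_1<j_2<j_3$. The solution is *nested* if $\prec$ is a (strict) partial order.

**Theorem 3.1** *Every feasible solution of the LP-relaxation that is both nested and extremal is integral.*

**Proof:** By Lemma 3.1(ii), it suffices to arrange the cards of the solution into a reducible deck. We do so for the cards of every set $M\subseteq N$ of jobs, by induction on $|M|$, starting from the empty set.

Let $k$ be a $\prec$-minimal job of $M$, and let $f$ and $l$ be the earliest and latest times on its cards. By minimality, no card of another job of $M$ has a time strictly between $f$ and $l$. Take a reducible deck for $M\setminus\{k\}$. Insert the cards of $k$, as one sorted block, between the cards with times at most $f$ and the remaining cards. The remaining cards have times at least $l$, so the new sequence is sorted. It is reducible by construction. ■

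The other two results follow directly from the lemmas and do not involve nesting.

**Theorem 3.2** *Under the dominance condition, the LP-relaxation has the same optimal value as Problem 1.1 and has an integral extremal optimal solution. Under strict dominance, all its extremal optimal solutions are integral.*

**Proof:** Let $z^*$ be the optimal value of Problem 1.1. Take any rational optimal solution $\boldsymbol x$, a deck $D$ of $\boldsymbol x$, and the relabeling $D'$ given by Lemma 3.2. Then

$$qz^*\ \le\ \operatorname{cost}(D')\ \le\ \operatorname{cost}(D)\ =\ qz(\boldsymbol x)\ \le\ qz^*.\tag{3.1}$$

The first inequality holds because the $q$ hands of $D'$ are schedules, by Lemma 3.1(i). The last holds by Proposition 2.1. So equality holds throughout, and the incidence vector of the schedule in Proposition 2.1 is an optimal solution. It is extremal because it is a 0-1 point of a polytope contained in the unit cube.

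Under strict dominance, the equality of the two costs means that $D'$ has the same cards as $D$. Thus $D'$ is a reducible deck of $\boldsymbol x$ itself. If $\boldsymbol x$ is extremal, it is integral by Lemma 3.1(ii). ■

Relabeling may create a card $(i,t)$ with $t\notin S_i$, for which Problem 2.1 has no variable. This does no harm, because (3.1) compares the hands with the optimum over *all* schedules.

For the last result we use two classical facts. A rational optimal solution of a feasible, bounded rational linear program can be found in polynomial time [Khachiyan (1979)]. So can a minimum-cost assignment of $n$ jobs to $n$ slots with rational costs [Kuhn (1955)].

**Corollary 3.3** *Under the dominance condition, an optimal schedule for Problem 1.1 can be computed in polynomial time.*

**Proof:** The relaxation has polynomial size. Compute any rational optimal solution $\boldsymbol x$, and put

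$$\tau_h=\min\Big\{j\in J:\ \sum_{i\in N}\sum_{j'\le j}x_{i,j'}\ge h\Big\},\qquad h=1,\dots,n.$$

This is the time in position $hq$ of the decks $D$ and $D'$ above. Hence $\tau_1,\dots,\tau_n$ are the times of the $q$th hand of $D'$. By equality in (3.1), every hand of $D'$ is an optimal schedule. It follows that every assignment of the jobs to $\tau_1,\dots,\tau_n$ is a schedule, and that a cheapest one is optimal. The algorithm never constructs a deck, so the size of $q$ does not affect its running time. ■

## 4 Conclusions

The integrality results of Verma and Dessouky rest on two observations. Under dominance, the cards of the job with the largest penalties can be gathered around its due date at no extra cost. Once gathered, they can be removed without changing the hand of any other card. The resulting algorithm solves one linear program with the original penalties, accepts any rational optimal solution, and finishes with one assignment problem.

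Dominance enters only through the two inequalities in Lemma 3.2. The argument gives no information on the complexity of Problem 1.1 when that condition fails.
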